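\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbb B}

\title{Monotone pivots and a sharp bound for the size of confidence regions
with conditional coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Data carving and selection with a randomized response dominate sample
splitting for parameters of any dimension. For an arbitrary selection rule, we
construct a confidence region with exact conditional coverage that is, for
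every data set, the image of the sample-splitting region under a contraction.
The constant is sharp. This follows from a result of wider scope: Every
regular exponential family with a smooth density has an exact Gaussian pivot
that is a strictly monotone homeomorphism of the natural parameter space onto
$\R^d$. The pivot comes from the heat flow, and for $d=1$ it gives the
classical confidence bounds.
\end{abstract}

\section{Introduction}\label{sec_intro}

When the target of inference is chosen by looking at the data, one may ask
that a confidence set keep its level conditional on that choice. The
polyhedral method of \cite{lee2016} achieves this for a linear contrast of a
Gaussian mean. It reduces the problem to a one-parameter exponential family,
whose cumulative distribution function (c.d.f.) $F_\theta(z)$ then does two
jobs. Evaluated at the data it has a known distribution, so coverage is exact.
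And it is monotone in $\theta$, so the confidence set is an interval, whose
length is determined by the speed at which $F_\theta(z)$ decreases.

This speed can be so low that the expected length is infinite
\citep{kl2021}. \cite{kl2024} proved that the difficulty disappears if some
information is withheld from the selection step, by data carving
\citep{fithian2017} or by randomizing the response \citep{tian2018}: The
interval is then shorter than the sample-splitting interval for every data
set. Their theorem, like its extension by \cite{rasines2023}, concerns one
real parameter. A selected model usually has several, and then inverting a
c.d.f.\ is no longer an option. Here we provide a substitute that does both
jobs. For an exponential family on $\R^d$, we exhibit an exactly standard
Gaussian pivot that is a strictly monotone operator in the natural parameter.
Inverting it gives exact confidence regions that are nested topological balls,
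at every sample size and without any ordering of the coordinates. We also
obtain sharp, dimension-free bounds on the speed of this pivot. In selective
inference, they show that the new region always fits inside a translate of the
sample-splitting ellipsoid. It approaches the unadjusted full-data ellipsoid
when the selection is a foregone conclusion.

Two lines of earlier work meet in this paper. The first is joint inference
conditional on selection; see \cite{neufeld2026} for a review of conditional
methods and \cite{berk2013} for the simultaneous approach.
\cite{panigrahi2023} use an approximate normal distribution for the
conditional maximum likelihood estimator. \cite{liu2025} proposed to invert a
transport map between the conditional and the unconditional distribution. They
show that every such map gives valid coverage, and they learn one numerically.
Our regions are of this type, and our contribution is to identify a map for
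which their geometry and size can be controlled. The classical choice, the
step-by-step transformation of \cite{rosenblatt1952} that is used in fiducial
inference \citep{veronese2016}, does not control the diameter, as we show
below.

The second line is the theory of the heat flow map, which \cite{kim2012}
constructed following \cite{otto2000}. Its Lipschitz properties in the
\emph{observation}, which parallel the contraction theorem of
\cite{caffarelli2000}, are known under the curvature conditions that we use;
see \cite{mikulincer2023}. \cite{chewi2025,chewi2026} bound from above the
distance between the maps of two measures. A small confidence region requires
something else, namely a pointwise \emph{lower} bound on the change of the map
with the \emph{parameter}. To our knowledge, neither such a bound nor
monotonicity in the parameter has been obtained before.

Section~\ref{sec_overview} illustrates the results and the obstacle to proving
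them. Section~\ref{sec_core} contains the general result,
Theorem~\ref{th_pivot}, and the size bound, Theorem~\ref{th_size}. These are
applied to data carving and to randomized selection in
Section~\ref{sec_selective}, and to a two-stage trial and the Lasso in
Section~\ref{sec_examples}. Limitations are discussed in
Section~\ref{sec_discussion}, and the theorems are proved in the appendix.

\section{Overview and Motivation}\label{sec_overview}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the closed ball,
$\phi_t$ for the $N(0,tI_d)$ density and $\Phi$ for the standard normal c.d.f.
The letter $G$ stands for an $N(0,I_d)$ vector, and $\chi$ is defined by
$\Prob(\|G\|\le\chi)=1-\alpha$, where $\alpha\in(0,1)$.

Take a file-drawer problem with two correlated endpoints. After
standardization we observe $Z\sim N(\mu,I_2)$, and the study is reported if
$Z+R\in T$, where $R\sim N(0,\tau^2I_2)$ is independent noise. If both
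endpoints have to be significant, $T$ is a wedge. For $\alpha=0.05$ we have
$\chi\approx2.45$, but the naive disc $\B(Z,\chi)$ does not keep its level
among reported studies. Because $V=Z-R/\tau^2$ is independent of $Z+R$, the
disc $\B(V,\chi\sqrt{1+1/\tau^2})$ does. This is the analogue of sample
splitting. It pays the full price for selection even if $Z$ lies deep inside
$T$. We construct a region $C(Z)$ and an estimator $\hat\mu(Z)$ such that
\[
\Prob(\mu\in C(Z)\mid Z+R\in T)=0.95
\]
for all $\mu$ and, for all $z$,
\[
\B(\hat\mu(z),\chi)\ \subseteq\ C(z)\ \subsetneq\
\B\bigl(\hat\mu(z),\chi\sqrt{1+1/\tau^2}\bigr).
\]
As $z$ moves into $T$ and away from its boundary, $C(z)$ approaches the naive
disc. The inclusion on the right holds for every set $T$ of positive measure
and in every dimension. For instance, suppose that the Lasso, applied to a
randomized response, selects $d$ variables. We then get an exact joint region
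for all $d$ coefficients, which gives a shorter interval than Scheff\'e's
method after sample splitting for every contrast at once.

Exact coverage is the easy part, since any map that transforms the data into a
standard Gaussian vector can be inverted. The size of the region depends on how
this map moves with the parameter, and the obvious map can move badly. Let
$d=2$ and $b=(k^2,k^3)'$, and let $Z$ have density proportional to
\begin{equation}\label{eq_example}
\bigl(\phi_1(z)+\phi_1(z-b)\bigr)\exp(\theta'z).
\end{equation}
Then $Z$ is the sum of an $N(\theta,I_2)$ hold-out observation and an
independent statistic that equals $b$ or $0$, with odds $\exp(b'\theta)$. The
step-by-step pivot applies $\Phi^{-1}$ to the c.d.f.\ of $Z_1$ and to the
conditional c.d.f.\ of $Z_2$ given $Z_1$. Evaluate it at $z=0$ for the two
parameters $(0,-\epsilon)'$ and $(-\epsilon k,\epsilon)'$, where
$0<\epsilon<\chi$, and let $k\to\infty$. The odds tend to $0$ for the first
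parameter and equal $1$ for the second, and in both cases
$\Prob(Z_1\le0)\to1/2$. Given $Z_1=0$, the odds are
$\exp(k^3\theta_2-k^4/2)\to0$. So the pivot tends to $(0,\epsilon)'$ and to
$(0,-\epsilon)'$, respectively. For large $k$, the step-by-step region thus
contains two points that are more than $\epsilon k$ apart, although the
hold-out observation alone gives a disc of radius $\chi$. The region proposed
below lies in a disc of radius $\chi$ for all $k$ and $z$.

\section{Main technical results}\label{sec_core}

Let $\Omega\subseteq\R^d$ be open and non-empty. Let $h$ be positive and twice
continuously differentiable on $\Omega$, and zero elsewhere. Consider the
exponential family
\begin{equation}\label{eq_family}
f_\theta(z)=h(z)\exp(\theta'z-\psi(\theta)),\qquad
\theta\in\Theta=\Bigl\{\theta:\int h(z)\exp(\theta'z)\,dz<\infty\Bigr\}.
\end{equation}
We assume that the family is regular, i.e., that $\Theta$ is open and
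non-empty. Nothing is assumed about the shape of $\Omega$ or about the
behavior of $h$ near its boundary. In particular, a Gaussian truncated to any
open set is covered. For $z\in\Omega$ and $\theta\in\Theta$, let $\xi_t$ solve
\begin{equation}\label{eq_flow}
\dot\xi_t=-\tfrac12\nabla\log(f_\theta*\phi_t)(\xi_t),\qquad\xi_0=z,
\end{equation}
where $f_\theta*\phi_0=f_\theta$, and set
\begin{equation}\label{eq_pivot}
Q(z,\theta)=\lim_{t\to\infty}\xi_t/\sqrt t .
\end{equation}
For fixed $\theta$, this is the heat flow map of \cite{kim2012} in the
direction from $f_\theta$ to the Gaussian. Part (i) of the next theorem adapts
known facts to our assumptions; the substance is in parts (ii)--(iv).

\begin{theorem}\label{th_pivot}
For the family \eqref{eq_family}, the following hold for all $z\in\Omega$ and
all $\theta_1\ne\theta_2$ in $\Theta$.
\begin{enumerate}[(i)]
\item $Q$ is well defined and continuous on $\Omega\times\Theta$. If
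$Z\sim f_\theta$, then $Q(Z,\theta)\sim N(0,I_d)$. If $d=1$, then
$Q(z,\theta)=\Phi^{-1}(F_\theta(z))$.
\item The map $Q(z,\cdot)$ is a homeomorphism of $\Theta$ onto $\R^d$, and
\begin{equation}\label{eq_mono}
(\theta_2-\theta_1)'\bigl(Q(z,\theta_2)-Q(z,\theta_1)\bigr)<0 .
\end{equation}
\item If $\Omega=\R^d$ and $x\mapsto\log h(x)+\|x\|^2/(2c)$ is convex for some
$c>0$, then
\[
(\theta_2-\theta_1)'\bigl(Q(z,\theta_2)-Q(z,\theta_1)\bigr)
\le-\sqrt c\,\|\theta_2-\theta_1\|^2 .
\]
The inequality is strict if this convex function has a positive definite
Hessian at $z$.
\item If $x\mapsto h(x)\exp(\|x\|^2/(2\bar c))$ is log-concave for some
$\bar c>0$, then
\[
\|Q(z,\theta_2)-Q(z,\theta_1)\|\le\sqrt{\bar c}\,\|\theta_2-\theta_1\| .
\]
\end{enumerate}
\end{theorem}

By (i) and (ii), the set $\{\theta:\|Q(Z,\theta)\|\le\chi\}$ has coverage
probability exactly $1-\alpha$ and is always homeomorphic to a closed ball.
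This carries the classical theory of confidence bounds under monotone
likelihood ratio \citep[Section~3.5]{lehmann2005} over to exponential families
with several parameters. The constants in (iii) and (iv) are attained by
Gaussian families. For $d=1$, part (iii) contains the differential inequality
on which \cite{kl2024} base their bound, in integrated form. It applies to
\eqref{eq_example} with $c=1$. In large samples the pivot agrees with the
standardized score, so exactness costs nothing to first order:

\begin{proposition}\label{prop_score}
Let $S_n$ be the sum of $n$ independent draws from $f_\theta$, and let
$\Sigma$ be the covariance matrix of one draw. Suppose that the family of
$S_n$ also satisfies the assumptions above, and let $Q_n$ be its pivot. Then
$Q_n(S_n,\theta)-(n\Sigma)^{-1/2}(S_n-\E S_n)\to0$ in probability.
\end{proposition}

We now turn to the distribution of
\begin{equation}\label{eq_cond}
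Z\mid Z+R\in T,
\end{equation}
where $Z\sim N(\mu,\sigma^2I_d)$ and $R\sim N(0,\tau^2I_d)$ are independent,
$\sigma,\tau\in(0,\infty)$ are known, and $T\subseteq\R^d$ is any Borel set of
positive Lebesgue measure. Put $\pi(z)=\Prob(z+R\in T)$ and
$\rho=\tau/\sqrt{\sigma^2+\tau^2}$. The density of \eqref{eq_cond} has the form
\eqref{eq_family} with $h=\phi_{\sigma^2}\pi$, $\theta=\mu/\sigma^2$ and
$\Omega=\Theta=\R^d$. For $z,g\in\R^d$, let $\mu_g(z)$ be the unique solution
$\mu$ of
\[
Q(z,\mu/\sigma^2)=-g .
\]
For a Borel set $K\subseteq\R^d$, the region $C_K(z)=\{\mu_g(z):g\in K\}$ then
satisfies
\begin{equation}\label{eq_coverage}
\Prob(\mu\in C_K(Z)\mid Z+R\in T)=\Prob(G\in K)\qquad\text{for all }\mu .
\end{equation}

\begin{theorem}\label{th_size}
For all $z\in\R^d$ and all $g_1\ne g_2$ in $\R^d$,
\begin{equation}\label{eq_contraction}
\|\mu_{g_2}(z)-\mu_{g_1}(z)\|
<\sigma\,\|g_2-g_1\|\sqrt{1+\frac{\sigma^2}{\tau^2}}
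=\frac\sigma\rho\,\|g_2-g_1\| .
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If $T$ is convex, then
$\|\mu_{g_2}(z)-\mu_{g_1}(z)\|\ge\sigma\|g_2-g_1\|$.
\item If the closed convex hull of $T$ contains no line, there is a sequence
$z_n$ such that $\mu_g(z_n)-\mu_0(z_n)\to(\sigma/\rho)g$ for all $g$.
\item If $\pi(z_n)\to1$, then $\mu_g(z_n)-z_n\to\sigma g$ for all $g$.
\end{enumerate}
\end{theorem}

To interpret the theorem, note that $V=Z-(\sigma^2/\tau^2)R$ is
$N(\mu,(\sigma/\rho)^2I_d)$ and independent of $Z+R$. The splitting region
$V+(\sigma/\rho)K$ therefore also has the coverage probability
\eqref{eq_coverage}. By \eqref{eq_contraction}, the map
$V+(\sigma/\rho)g\mapsto\mu_g(Z)$ carries this region onto $C_K(Z)$ and
shortens every distance. Hence $C_K(Z)$ never has the larger volume or the
larger diameter, whatever the shape of $K$. For $K=\B(0,\chi)$, write
$C=C_K$ and $\hat\mu=\mu_0$. Then
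\begin{equation}\label{eq_sandwich}
C(z)\subset\operatorname{int}\B(\hat\mu(z),\sigma\chi/\rho),
\qquad\text{and}\qquad
C(z)\supseteq\B(\hat\mu(z),\sigma\chi)\ \text{ if $T$ is convex.}
\end{equation}
The limits in (ii) and (iii) are uniform over bounded sets of $g$, by
\eqref{eq_contraction}. So neither radius can be improved under the respective
condition. For $d=1$, \eqref{eq_contraction} and (ii) give the bound of
\cite{kl2024} and its tightness, and (i) proves the lower bound that they
observed numerically for intervals $T$.

The theorem also has a consequence for point estimation. It gives
$\|\hat\mu(Z)-\mu\|\le(\sigma/\rho)\|Q(Z,\mu/\sigma^2)\|$, and therefore
\[
\Prob(\|\hat\mu(Z)-\mu\|>r\mid Z+R\in T)\le\Prob(\|V-\mu\|>r)
\qquad\text{for all $r$, $\mu$ and $T$.}
\]
Rao--Blackwellization improves on $V$ for convex losses. The estimator
$\hat\mu$ is at least as good as $V$ for every loss that increases with the
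distance, however improbable the selection event.

\begin{remark}[Computation]\label{rem_comp}
Let $p_v(y)=\Prob(y+\sqrt v\,G\in T)$ and $s=\sigma/\sqrt{\sigma^2+t}$. By
Bayes' formula, the density of \eqref{eq_cond} convolved with $\phi_t$ is
proportional to
$\phi_{\sigma^2+t}(x-\mu)\,p_{\tau^2+\sigma^2(1-s^2)}(\mu+s^2(x-\mu))$.
In terms of $u=s(\xi_t-\mu)/\sigma$, equation \eqref{eq_flow} becomes
\[
\frac{du}{ds}=\sigma\,(\nabla\log p_{\tau^2+\sigma^2(1-s^2)})(\mu+\sigma su),
\qquad u(1)=\frac{z-\mu}\sigma,
\]
and the pivot is $u(0)$. Thus one starts from the naive pivot and solves an
ordinary differential equation on $[0,1]$. Each evaluation of the right-hand
side requires the mean of a Gaussian truncated to $T$.
\end{remark}

\section{Application to selective inference}\label{sec_selective}

We eliminate nuisance parameters by conditioning and apply
Section~\ref{sec_core} to the conditional distribution. The pivot depends
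measurably on the value of the conditioning statistic, because the vector
field in \eqref{eq_flow} does. Averaging over that statistic preserves exact
coverage given the selection event.

\subsection{Data carving}\label{sec_carving}

Let $Y_1\sim N(X_1\beta,\sigma^2I)$ and $Y_2\sim N(X_2\beta,\sigma^2I)$ be
independent, with fixed design matrices. The selection event is
$\{Y_1\in A\}$, for any Borel set $A$ of positive measure. The target is a
subvector $\beta_m$ of length $d$ that is estimable from $Y_2$. That is, the
matrix $\tilde X$ of residuals from regressing the columns $X_{2,m}$ on the
other columns $X_{2,-m}$ has rank $d$. Sample splitting uses
$V=(\tilde X'\tilde X)^{-1}\tilde X'Y_2$, which has covariance matrix
$\Gamma=\sigma^2(\tilde X'\tilde X)^{-1}$, and reports $V+\mathcal E$, where
\[
\mathcal E=\{b\in\R^d:b'\Gamma^{-1}b\le\chi^2\}.
\]
Let $\Gamma_0$ be the covariance matrix of the least-squares estimator of
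$\beta_m$ from all the data, in the absence of selection.

Set $S=(X_1'Y_1+X_2'Y_2)/\sigma^2$, $Z=\Gamma^{1/2}S_m$ and
$\theta=\Gamma^{-1/2}\beta_m$. The likelihood ratio with respect to $\beta=0$
is proportional to $\exp(\theta'Z+\beta_{-m}'S_{-m})$. Given $Y_1\in A$ and
$S_{-m}=w$, the vector $Z$ therefore follows an exponential family in
$\theta$. Its parameter space is $\R^d$ for almost every $w$, since $Z$ has
all exponential moments. Now write $S_m=\Gamma^{-1}V+N$. Then $N$, $S_{-m}$
and $Y_1$ are functions of $(Y_1,X_{2,-m}'Y_2)$, which is independent of $V$.
Taking $\beta=0$, we find that $h=\nu_w*\phi_1$, where $\nu_w$ is the
conditional distribution of $\Gamma^{1/2}N$. Consequently,
\[
\log h(z)+\|z\|^2/2=\log\int\exp(z'v-\|v\|^2/2)\,\nu_w(dv)+\text{const}
\]
is smooth and convex, and Theorem~\ref{th_pivot}(iii) applies with $c=1$.

Without selection, $N$ given $S_{-m}$ is Gaussian with covariance matrix
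$\Gamma_0^{-1}-\Gamma^{-1}$. If this matrix is positive definite, then $\nu_w$
has a density, and the function in the last display has a positive definite
Hessian. Finally, suppose that $\Gamma_0=(1-\delta)\Gamma$. Without selection,
$Z$ given $S_{-m}$ is then Gaussian with covariance matrix $I_d/(1-\delta)$.
Selection multiplies its density by a multiple of $\Prob(Y_1\in A\mid S)$,
which for convex $A$ is log-concave in $S$ \citep{prekopa1973}. In that case
Theorem~\ref{th_pivot}(iv) applies with $\bar c=1/(1-\delta)$. We have proved
the following.

\begin{proposition}\label{prop_carving}
Let $C=\{b:\|Q(Z,\Gamma^{-1/2}b)\|\le\chi\}$, and let $\hat\beta_m$ solve
$Q(Z,\Gamma^{-1/2}\hat\beta_m)=0$. Then
$\Prob(\beta_m\in C\mid Y_1\in A)=1-\alpha$ for all $\beta$. The region $C$ is
the image of $V+\mathcal E$ under a map that increases no distance in the norm
$\|\Gamma^{-1/2}\cdot\|$, and
\[
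C\subseteq\hat\beta_m+\mathcal E .
\]
If $\Gamma-\Gamma_0$ is positive definite, then $C$ lies in the interior of
this ellipsoid. If $A$ is convex and $\Gamma_0=(1-\delta)\Gamma$, then
$C\supseteq\hat\beta_m+\sqrt{1-\delta}\,\mathcal E$.
\end{proposition}

It matters here that the two parts of the data share the parameter $\beta$.
If their means are unrestricted, carved intervals can have infinite expected
length already for $d=1$ \citep{rasines2023}.

\subsection{Selection with a randomized response}\label{sec_randomized}

Let $Y\sim N(\eta,\sigma^2I_n)$, with $\eta\in\R^n$ unrestricted, and let
$\omega\sim N(0,\tau^2I_n)$ be independent of $Y$. The selection event is
$\{Y+\omega\in A\}$, for any Borel set $A$ of positive measure. After a linear
change of coordinates, a $d$-dimensional linear target can be written as
$\mu=U'\eta$, where $U\in\R^{n\times d}$ has orthonormal columns. The vectors
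$Z=U'Y$, $R=U'\omega$ and $W=(I_n-UU')(Y+\omega)$ are independent, and
$Y+\omega=U(Z+R)+W$. This gives the following.

\begin{proposition}\label{prop_randomized}
Given $Y+\omega\in A$ and $W=w$, the vector $Z$ has the distribution
\eqref{eq_cond} with $T=T(w)=\{v\in\R^d:Uv+w\in A\}$. On the selection event,
$T(W)$ has positive measure almost surely.
\end{proposition}

The region $C(Z)$ computed from $T(W)$ thus covers $\mu$ with probability
exactly $1-\alpha$ given $Y+\omega\in A$, and it obeys Theorem~\ref{th_size}.
The benchmark $\B(V,\sigma\chi/\rho)$ is the region obtained from the
decomposition of \cite{rasines2023}. With identically distributed
observations, it has the same radius as the region obtained by reserving a
fraction $\rho^2$ of the sample for inference.

\section{Examples}\label{sec_examples}

\subsection{A two-stage trial with data carving}

Several treatments are compared with a control in a Gaussian linear model with
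covariates. After the first stage, a pre-specified rule decides which
treatments continue and chooses the second-stage design from a finite list.
Each decision corresponds to an event $\{Y_1\in A\}$ and fixes $X_2$. Let
$\beta_m$ contain the effects of the $d$ continuing treatments, assumed
estimable from the second stage. The columns of $X_2$ that belong to dropped
treatments are zero, which Subsection~\ref{sec_carving} allows.

Proposition~\ref{prop_carving} gives a joint region for these $d$ effects that
uses both stages and is exact conditional on the interim decision, for all
values of the other effects and of the covariate coefficients. It always fits
inside a translate of the second-stage ellipsoid. If the first stage carries a
fraction $\delta\in(0,1)$ of the information, in the sense that
$\Gamma_0=(1-\delta)\Gamma$, then its width in each direction is less than
$1/\sqrt{1-\delta}$ times that of the unadjusted ellipsoid. \cite{kl2024}
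obtained this factor for a single mean and left the case of covariates open.

\subsection{The Lasso with a randomized response}

Let the columns of a design matrix $X$ be in general position, and apply the
Lasso with penalty $\lambda>0$ to $Y+\omega$. Suppose it selects a model $m$
of size $d\ge1$ with sign vector $\varsigma$. The target is
$\beta_m=(X_m'X_m)^{-1}X_m'\eta$. If the columns of $U$ are an orthonormal
basis of the column space of $X_m$, then $\mu=U'X_m\beta_m$. By
\citet[Section~4]{lee2016}, the selection event is described, up to a null
set, by
\[
\operatorname{diag}(\varsigma)(X_m'X_m)^{-1}
\bigl(X_m'(Y+\omega)-\lambda\varsigma\bigr)>0
\]
together with inequalities that involve only $W$. So $T(W)$ is the image of an
orthant under an invertible affine map. It is convex, and its closure contains
no line. Expressed in terms of $\beta_m$, our region $C$ and its center
$\hat\beta_m$ satisfy
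\[
\{b:\|X_m(b-\hat\beta_m)\|\le\sigma\chi\}\ \subseteq\ C\ \subset\
\{b:\|X_m(b-\hat\beta_m)\|<\sigma\chi/\rho\},
\]
and Theorem~\ref{th_size} shows that both constants are sharp.

Since $C$ is connected, $\{\gamma'b:b\in C\}$ is an interval for every
$\gamma\ne0$. Its length is less than
$2(\sigma/\rho)\chi\sqrt{\gamma'(X_m'X_m)^{-1}\gamma}$. Given the selection,
these intervals cover simultaneously with probability at least $1-\alpha$, so
$\gamma$ may be chosen after inspecting $Y$ itself. If we do not condition on
the signs, or if $\lambda$ is chosen by cross-validation on $Y+\omega$, then
$T(W)$ need not be convex. Exact coverage of $C$ and the upper bounds are
unaffected.

\section{Discussion}\label{sec_discussion}

The advantage of conditioning over splitting does not depend on the target
being scalar or on the selection event being polyhedral. The monotonicity
behind it is present in all the families \eqref{eq_family}, and held-out
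Gaussian information makes it uniform.

There are limitations. The size bounds remain true if an estimate is
substituted for $\sigma^2$, but exact coverage is then lost. The pivot depends
on the choice of an inner product; in Section~\ref{sec_selective} this is
supplied by the covariance matrix of the hold-out estimator. Unlike splitting,
the method requires knowledge of the selection event, and the truncated means
in Remark~\ref{rem_comp} may be expensive for complicated events. If only a few
contrasts are of interest, projecting a joint region is wasteful, as it is
without selection. We do not know whether the optimal transport map is also
monotone in the natural parameter.

\begin{appendices}

\section{Proofs of the results in Section~\ref{sec_core}}

We begin with the idea of the argument and three propositions, from which we
deduce the results of Section~\ref{sec_core}. The propositions are proved in
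Sections~\ref{sec_lower}--\ref{sec_proper}. Two lemmas on the heat flow, which
depend on nothing else in the paper, are in Section~\ref{sec_aux}. The symbols
$\preceq$ and $\prec$ refer to the usual order on symmetric matrices.

Put $h_t=h*\phi_t$, $h_0=h$ and $H_t=-\nabla^2\log h_t$. Completing the square
gives
\begin{equation}\label{eq_shift}
(f_\theta*\phi_t)(x)
=\exp\bigl(\theta'x+t\|\theta\|^2/2-\psi(\theta)\bigr)\,h_t(x+t\theta).
\end{equation}
Fix $z\in\Omega$. Then $\xi_t=\xi_t(\theta)$ solves \eqref{eq_flow} if and
only if $y_t(\theta)=\xi_t(\theta)+t\theta$ solves
\begin{equation}\label{eq_y}
\dot y_t=\tfrac12\bigl(\theta-\nabla\log h_t(y_t)\bigr),\qquad y_0=z .
\end{equation}
By Lemma~\ref{le_heat}(a), this equation has a unique solution for small $t$.
By Lemma~\ref{le_limit}(a), the solution extends to all $t\ge0$ and the limit
\eqref{eq_pivot} exists.

In \eqref{eq_y}, all parameters share one vector field and differ only by a
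constant drift. Because $H_t\preceq I_d/t$, two solutions cannot move further
apart than $t\|\theta_2-\theta_1\|$. On the other hand,
$y_t(\theta)=t\theta+\sqrt t\,Q(z,\theta)+o(\sqrt t)$. The leading terms
already use up the permitted distance, so the terms of order $\sqrt t$ must
not add to it. This is \eqref{eq_mono}, apart from strictness.

To make this quantitative, fix $\theta_1\ne\theta_2$ in $\Theta$ and put
\[
\ell=\|\theta_2-\theta_1\|,\qquad e=\frac{\theta_2-\theta_1}\ell,\qquad
\Delta_t=\frac{y_t(\theta_2)-y_t(\theta_1)}\ell,\qquad D_t=\Delta_t-te .
\]
Let $\bar H_t$ be the average of $H_t$ over the segment from $y_t(\theta_1)$
to $y_t(\theta_2)$. By \eqref{eq_y} and \eqref{eq_pivot},
\begin{equation}\label{eq_delta}
\dot\Delta_t=\tfrac12(e+\bar H_t\Delta_t),\qquad
\Delta_t=\tfrac t2e+o(t)\ \ (t\to0),\qquad
\lim_{t\to\infty}\frac{D_t}{\sqrt t}=\frac{Q(z,\theta_2)-Q(z,\theta_1)}\ell .
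\end{equation}

\begin{proposition}\label{prop_lower}
Let $c=0$, or let $c>0$ satisfy the assumption of
Theorem~\ref{th_pivot}(iii). For every $t>0$,
\[
\frac{e'(Q(z,\theta_1)-Q(z,\theta_2))}\ell\ \ge\
\frac{t+c-\|\Delta_t\|}{\sqrt{t+c}}\ \ge\ \sqrt c .
\]
The second inequality is strict if $c=0$, or if $c>0$ and
$H_0(z)\prec I_d/c$.
\end{proposition}

\begin{proposition}\label{prop_upper}
Under the assumption of Theorem~\ref{th_pivot}(iv), we have
$\|D_t\|\le\sqrt{\bar c(t+\bar c)}-\bar c$ for every $t>0$.
\end{proposition}

\begin{proposition}\label{prop_proper}
If $\theta_n\in\Theta$ and $Q(z,\theta_n)$ is bounded, then $(\theta_n)$ has
an accumulation point in $\Theta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th_pivot}]
(i) By \eqref{eq_y}, Lemma~\ref{le_heat}(a) and the standard theory of
ordinary differential equations, $\xi_t$ is continuous in $(z,\theta)$, and
$z\mapsto\xi_t$ is injective and continuously differentiable, with Jacobian
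determinant $J_t>0$. In the notation of Lemma~\ref{le_limit},
$Q(z,\theta)=\Psi_{f_\theta}(1,\xi_1)$. As $\Theta$ is open, $f_\theta$ and its
first absolute moment are continuous in $\theta$. So $Q$ is continuous by
Lemma~\ref{le_limit}(b).

Write $q_t=f_\theta*\phi_t$ and $b_t=-\frac12\nabla\log q_t$. The heat
equation reads $\partial_tq_t+\operatorname{div}(q_tb_t)=0$, and Liouville's
formula reads $\dot J_t=J_t\operatorname{div}b_t(\xi_t)$. Together they show
that $q_t(\xi_t)J_t$ is constant in $t$, hence equal to $f_\theta(z)$. If the
flow starts at $Z\sim f_\theta$, then $\xi_t$ therefore has density $q_t$
restricted to the image of $\Omega$. Both this restriction and $q_t$ integrate
to one, so they agree almost everywhere. Thus $\xi_t/\sqrt t$ is distributed
as $Z/\sqrt t+G$, with $G$ independent of $Z$, and its limit is $N(0,I_d)$.

If $d=1$, the c.d.f.\ of $q_t$, evaluated at $\xi_t$, has time derivative
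$\frac12\nabla q_t(\xi_t)+q_t(\xi_t)\dot\xi_t=0$. It equals
$\int\Phi((\xi_t-v)/\sqrt t)f_\theta(v)\,dv$, which tends to $F_\theta(z)$ as
$t\to0$ and to $\Phi(Q(z,\theta))$ as $t\to\infty$.

(ii) Proposition~\ref{prop_lower} with $c=0$ gives \eqref{eq_mono}. So
$Q(z,\cdot)$ is continuous and injective, and it is an open map by invariance
of domain. Its range is closed by Proposition~\ref{prop_proper}, and hence is
all of $\R^d$.

Part (iii) is contained in Proposition~\ref{prop_lower}. For (iv), divide the
bound of Proposition~\ref{prop_upper} by $\sqrt t$ and use \eqref{eq_delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_size}]
Let $c=\sigma^2\rho^2$, so that $1/c=1/\sigma^2+1/\tau^2$. Then
\[
\log h(z)+\frac{\|z\|^2}{2c}
=\log\int_T\exp\Bigl(\frac{w'z}{\tau^2}-\frac{\|w\|^2}{2\tau^2}\Bigr)dw
+\text{const}.
\]
The Hessian of this function is $\tau^{-4}$ times the covariance matrix of a
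distribution with a density, so it is positive definite.
Theorem~\ref{th_pivot}(iii), with $\theta_i=\mu_{g_i}(z)/\sigma^2$, gives
\[
(\mu_{g_2}(z)-\mu_{g_1}(z))'(g_2-g_1)
>\frac\rho\sigma\|\mu_{g_2}(z)-\mu_{g_1}(z)\|^2,
\]
and \eqref{eq_contraction} follows by the Cauchy--Schwarz inequality. If $T$
is convex, then $\pi$ is log-concave \citep{prekopa1973}, and
Theorem~\ref{th_pivot}(iv) with $\bar c=\sigma^2$ gives (i).

For the limits, let $W_\mu$ have the $N(\mu,(\sigma^2+\tau^2)I_d)$
distribution truncated to $T$. Given $Z+R=w$, the vector $Z$ is
$N(\rho^2\mu+(1-\rho^2)w,cI_d)$. Given $Z+R\in T$, the density of $Z-z$ is
therefore $\nu*\phi_c$, where $\nu$ is the distribution of
\[
N(z,\mu)=\rho^2\mu+(1-\rho^2)W_\mu-z .
\]
It follows that $t\mapsto\xi_{t-c}-z$ solves the equation of
Lemma~\ref{le_limit} for $\nu$, starting from $0$ at time $c$. Hence
\begin{equation}\label{eq_rep}
Q(z,\mu/\sigma^2)=\Psi_\nu(c,0).
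\end{equation}
Also, \eqref{eq_contraction} shows that, for all $\mu$ and $g$,
\begin{equation}\label{eq_residual}
\|\mu_g(z)-\mu\|\le(\sigma/\rho)\,\|Q(z,\mu/\sigma^2)+g\| .
\end{equation}

To prove (iii), take $\mu^{(n)}=z_n+\sigma g$. The $N(0,\tau^2I_d)$ measure of
$T-z_n$ tends to one. By absolute continuity, so does its
$N(\sigma g,(\sigma^2+\tau^2)I_d)$ measure. Hence the distribution of
$N(z_n,\mu^{(n)})$ converges to $N(\sigma g,(\sigma^2-c)I_d)$, together with
its first absolute moment. By \eqref{eq_rep} and parts (b) and (c) of
Lemma~\ref{le_limit}, $Q(z_n,\mu^{(n)}/\sigma^2)\to-g$. Now apply
\eqref{eq_residual}.

To prove (ii), let $\mathcal K$ be the closed convex hull of the support of
Lebesgue measure restricted to $T$. It contains no line, so it has an exposed
point \citep[Corollary~18.5.3 and Theorem~18.6]{rockafellar1970}. That is,
there are $b\in\mathcal K$ and a vector $a$ such that $a'(w-b)<0$ for all
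$w\in\mathcal K\setminus\{b\}$. Fix $\epsilon>0$. By compactness of
$\{w\in\mathcal K:\|w-b\|=\epsilon\}$ and convexity of $\mathcal K$, there is
$\gamma>0$ such that $a'(w-b)\le-2\gamma$ for all $w\in\mathcal K$ with
$\|w-b\|\ge\epsilon$. The set $\{w\in T:a'(w-b)>-\gamma\}$ has positive
measure, because $b\in\mathcal K$. Take
\[
z_n=\rho^2na+(1-\rho^2)b,\qquad\mu^{(n)}=na+(\sigma/\rho)g .
\]
On $T$, the density of $W_{\mu^{(n)}}$ is proportional to
\[
\phi_{\sigma^2+\tau^2}(w-\sigma g/\rho)\,
\exp\bigl(na'(w-b)/(\sigma^2+\tau^2)\bigr).
\]
Comparing the two sets just described, we get
$\E\|W_{\mu^{(n)}}-b\|\le\epsilon+O(\exp(-n\gamma/(\sigma^2+\tau^2)))$. Since
$\epsilon$ is arbitrary, $N(z_n,\mu^{(n)})\to\sigma\rho g$ in mean. By
\eqref{eq_rep} and Lemma~\ref{le_limit}, again
$Q(z_n,\mu^{(n)}/\sigma^2)\to-g$. Then \eqref{eq_residual} gives
$\mu_g(z_n)-na\to(\sigma/\rho)g$. Subtracting the case $g=0$ completes the
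proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_score}]
Replacing $Z$ by $(Z-b)/\lambda$, with $\lambda>0$, replaces $\xi_t$ by
$(\xi_{\lambda^2t}-b)/\lambda$ and leaves the pivot unchanged. So we may run
the flow for the distribution $\nu_n$ of $\xi_0=(S_n-\E S_n)/\sqrt n$. This
converges to $N(0,\Sigma)$ together with its first absolute moment. Fix
$\epsilon>0$. Since $\xi_t$ has density $\nu_n*\phi_t$,
\[
\E\|\xi_\epsilon-\xi_0\|
\le\frac12\int_0^\epsilon\!\int\|\nabla(\nu_n*\phi_t)(x)\|\,dx\,dt
\le\frac12\int_0^\epsilon\sqrt{d/t}\,dt=\sqrt{d\epsilon}.
\]
The pivot is $\Psi_{\nu_n}(\epsilon,\xi_\epsilon)$, and $\xi_\epsilon$ is
bounded in probability. By parts (b) and (c) of Lemma~\ref{le_limit}, the
pivot differs from $(\Sigma+\epsilon I_d)^{-1/2}\xi_\epsilon$ by a term that
tends to zero in probability as $n\to\infty$. Now let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_lower}}\label{sec_lower}

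By Lemma~\ref{le_heat}(b), $\bar H_t\preceq I_d/(t+c)$. The function
$\|\Delta_t\|$ is locally Lipschitz, and \eqref{eq_delta} gives
\begin{equation}\label{eq_growth}
\frac d{dt}\|\Delta_t\|\le\frac12+\frac{\|\Delta_t\|}{2(t+c)}
\end{equation}
for almost every $t>0$. Let $\Lambda(t)=(t+c-\|\Delta_t\|)/\sqrt{t+c}$. Then,
almost everywhere,
\[
\dot\Lambda(t)=\frac1{\sqrt{t+c}}
\Bigl(\frac12+\frac{\|\Delta_t\|}{2(t+c)}-\frac d{dt}\|\Delta_t\|\Bigr)\ge0 .
\]
So $\Lambda$ is non-decreasing, and $\Lambda(0+)=\sqrt c$ by \eqref{eq_delta}.
This proves the second inequality. If $c=0$, it is strict because
$\Lambda(t)\sim\sqrt t/2$ as $t\to0$. If $c>0$ and $H_0(z)\prec I_d/c$, then
for small $t>0$ we have $\Delta_t\ne0$ and, by Lemma~\ref{le_heat}(a),
$\bar H_t\prec I_d/(t+c)$. So \eqref{eq_growth} is strict for small $t$, and
again $\Lambda(t)>\sqrt c$ for all $t>0$.

For the first inequality, let $t_1\ge t$. Then
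\[
-e'D_{t_1}\ge t_1-\|\Delta_{t_1}\|
=\sqrt{t_1+c}\,\Lambda(t_1)-c\ge\sqrt{t_1+c}\,\Lambda(t)-c .
\]
Divide by $\sqrt{t_1}$, let $t_1\to\infty$ and use \eqref{eq_delta}. \qed

\subsection{Proof of Proposition~\ref{prop_upper}}\label{sec_upper}

We drop the index $t$. Put $A=I_d/t-\bar H$ and
$\kappa=1/t-1/(t+\bar c)=\bar c/(t(t+\bar c))$. Lemma~\ref{le_heat}(b) gives
$0\preceq A\preceq\kappa I_d$. By \eqref{eq_delta},
$\dot D=\frac12(D/t-A(D+te))$, so that
\[
t\,\frac d{dt}\frac{\|D\|^2}t=-D'AD-t\,D'Ae .
\]
Let $r=\sqrt{\bar c(t+\bar c)}-\bar c$. Then $t-2r=r^2/\bar c>0$ and
$\dot r=(r+\bar c)/(2(t+\bar c))$, which gives
\[
t\,\frac d{dt}\frac{r^2}t=\kappa r^2+\kappa(t-2r)r .
\]
Set $q=\sqrt{D'AD}\le\sqrt\kappa\,\|D\|$. The Cauchy--Schwarz inequality gives
$-D'Ae\le\sqrt\kappa\,q$. Since also $-q^2\le\kappa r^2-2r\sqrt\kappa\,q$,
\[
-D'AD-t\,D'Ae\le\kappa r^2+(t-2r)\sqrt\kappa\,q
\le\kappa r^2+\kappa(t-2r)\|D\| .
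\]
Combining the three displays, we see that $\zeta=(\|D\|^2-r^2)/t$ satisfies
\[
\dot\zeta\le\frac{\kappa(t-2r)(\|D\|-r)}t
=\frac{\kappa r^2}{\bar c\,(\|D\|+r)}\,\zeta .
\]
The coefficient of $\zeta$ is non-negative. It is at most
$\kappa r/\bar c\le1/(2\bar c)$, because $r\le t/2$. Moreover $\zeta(0+)=0$,
because $D$ and $r$ are $O(t)$. Gronwall's inequality yields $\zeta\le0$. \qed

\subsection{Proof of Proposition~\ref{prop_proper}}\label{sec_proper}

Let $Q(z,\theta_n)$ be bounded, and fix $\vartheta\in\Theta$. By
Proposition~\ref{prop_lower} with $c=0$, there is a constant $K_\vartheta$
such that
\begin{equation}\label{eq_gap}
0\le t\|\theta_n-\vartheta\|-\|y_t(\theta_n)-y_t(\vartheta)\|
\le K_\vartheta\sqrt t\qquad\text{for all $n$ and all $t>0$.}
\end{equation}

\emph{Step 1: The sequence $(\theta_n)$ is bounded.} Otherwise we may assume
that $\|\theta_n\|\to\infty$. Choose $r>0$ with $\B(z,r)\subset\Omega$. By
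Lemma~\ref{le_heat}(a), $\|\nabla\log h_t\|\le M$ on this ball for $t\in[0,1]$
and some $M$. Let $t_n=r/\|\theta_n\|$. For large $n$, \eqref{eq_y} shows that
$y_t(\theta_n)$ and $y_t(\vartheta)$ have speed less than $\|\theta_n\|$ while
they are in the ball, so they stay there until time $t_n$. Hence
\[
\|y_{t_n}(\theta_n)-y_{t_n}(\vartheta)\|
\le t_n\bigl(\|\theta_n-\vartheta\|/2+M\bigr).
\]
Now \eqref{eq_gap} gives
$\sqrt{t_n}(\|\theta_n-\vartheta\|/2-M)\le K_\vartheta$. The left-hand side
diverges, a contradiction. We may therefore assume that
$\theta_n\to\theta_*\in\R^d$, and we have to show that $\theta_*\in\Theta$.

\emph{Step 2: There is $L$ such that $\|\xi_t(\theta_n)\|\le L\sqrt t$ for all
$n$ and all $t\ge1$.} In this step, the $O$-terms are uniform in $n$ and
$t\ge1$. Let $w=y_t(\theta_n)/t$. Since
$y_t(\vartheta)/t=\vartheta+O(t^{-1/2})$, dividing \eqref{eq_gap} by $t$ gives
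$\|w-\vartheta\|=\|\theta_n-\vartheta\|+O(t^{-1/2})$. Squaring, we obtain
\[
\|w\|^2-\|\theta_n\|^2-2\vartheta'(w-\theta_n)=O(t^{-1/2}).
\]
Use this for $d+1$ affinely independent points $\vartheta\in\Theta$ and take
differences. It follows that $\xi_t(\theta_n)/t=w-\theta_n=O(t^{-1/2})$, as
claimed.

\emph{Step 3: A moment bound.} Let $u_n(s)=s\,\xi_{1/s^2}(\theta_n)$ for
$0<s\le1$, so that $\|u_n(s)\|\le L$. Let
$m_n(dv)=h(v)\exp(\theta_n'v)\,dv$, and let $P_{n,s}$ be the probability
measure proportional to
\begin{equation}\label{eq_weight}
\exp(-\|u_n(s)-sv\|^2/2)\,m_n(dv).
\end{equation}
The total mass of \eqref{eq_weight} is bounded away from zero, uniformly in
$n$ and $s$, because $u_n$ and $\theta_n$ are bounded. Since $\Theta$ is open,
there is $\epsilon>0$ with
$\int\|v\|\exp(\epsilon\|v\|)f_\vartheta(v)\,dv<\infty$. Where
$(\theta_n-\vartheta)'v<\epsilon\|v\|$, we have
$\exp(\theta_n'v)\le\exp(\vartheta'v+\epsilon\|v\|)$. So the positive part of
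$\epsilon\|v\|-(\theta_n-\vartheta)'v$ has a uniformly bounded integral under
$m_n$, and hence under $P_{n,s}$. By Lemma~\ref{le_limit}(a), the mean of
$P_{n,s}$ is $du_n/ds$. Thus, for some constant $L_1$,
\[
\epsilon\int\|v\|\,P_{n,s}(dv)\le(\theta_n-\vartheta)'\frac{du_n}{ds}+L_1 .
\]
Integrating over $s$, we conclude that
\begin{equation}\label{eq_moment}
\sup_n\int_0^1\!\int\|v\|\,P_{n,s}(dv)\,ds<\infty .
\end{equation}

\emph{Step 4: Conclusion.} Let $M_{n,k}=m_n(\B(0,2^k))$. As $n\to\infty$, this
converges to $M_k=\int_{\B(0,2^k)}h(v)\exp(\theta_*'v)\,dv$, which is finite.
Choose $k_0\ge0$ with $M_{k_0}>0$, and let $k\ge k_0$. For
$2^{-k-1}\le s\le2^{-k}$ and $\|v\|\le2^{k+1}$, the exponential factor in
\eqref{eq_weight} lies between $\gamma=\exp(-(L+2)^2/2)$ and $1$. For such
$s$, therefore,
\[
P_{n,s}(\|v\|>2^k)\ge P_{n,s}\bigl(\|v\|>2^k\bigm|\|v\|\le2^{k+1}\bigr)
\ge\gamma\Bigl(1-\frac{M_{n,k}}{M_{n,k+1}}\Bigr).
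\]
So the double integral in \eqref{eq_moment} is at least
$(\gamma/2)\sum_{k\ge k_0}(1-M_{n,k}/M_{n,k+1})$. By Fatou's lemma,
$\sum_{k\ge k_0}(1-M_k/M_{k+1})<\infty$. Hence the telescoping product
$\prod_{k\ge k_0}M_k/M_{k+1}$ is positive, which means that $M_k$ is bounded.
In other words, $\theta_*\in\Theta$. \qed

\subsection{Auxiliary results}\label{sec_aux}

The curvature bounds in the next lemma are known; see \cite{hamilton1993} for
the first and \cite{mikulincer2023} for bounds of the other two kinds. We
include the short proofs.

\begin{lemma}\label{le_heat}
(a) The function $h_t(y)$ is positive, and it is jointly continuous in $(t,y)$
together with its first two derivatives in $y$, on
$(\{0\}\times\Omega)\cup((0,\infty)\times\R^d)$.

(b) For $t>0$ we have $H_t\preceq I_d/t$. Under the assumption of
Theorem~\ref{th_pivot}(iii), $H_t\preceq I_d/(t+c)$. Under that of
Theorem~\ref{th_pivot}(iv), $H_t\succeq I_d/(t+\bar c)$.
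\end{lemma}

\begin{proof}
(a) For $t>0$, this follows from \eqref{eq_shift} with any $\theta\in\Theta$.
Given $z\in\Omega$, use a smooth cut-off function to write
$h=h^{(1)}+h^{(2)}$. Here $h^{(1)}$ is twice continuously differentiable with
compact support, $0\le h^{(2)}\le h$, and $h^{(2)}$ vanishes on $\B(z,2r)$ for
some $r>0$. As $t\to0$, $h^{(1)}*\phi_t$ converges uniformly to $h^{(1)}$,
with two derivatives. For each partial derivative $\partial$ of order at most
two, $\exp(-\theta'v)\,\partial\phi_t(y-v)$ tends to zero uniformly over
$y\in\B(z,r)$ and $v\notin\B(z,2r)$. As $h(v)\exp(\theta'v)$ is integrable,
$h^{(2)}*\phi_t$ tends to zero uniformly on $\B(z,r)$, with two derivatives.

(b) The function $h_t(y)\exp(\|y\|^2/(2t))$ is a mixture of exponentials of
linear functions of $y$. It is thus log-convex, which is the first bound. If
$h=\phi_ck$, then
\[
h_t(y)=\phi_{t+c}(y)\,
\E\,k\Bigl(\frac c{t+c}\,y+\sqrt{\frac{ct}{t+c}}\,G\Bigr).
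\]
If $k$ is log-convex, the expectation is log-convex in $y$ by H\"older's
inequality. If $k$ is log-concave, the expectation is log-concave, because
marginals of log-concave functions are log-concave \citep{prekopa1973}. This
gives the second bound and, with $\bar c$ in place of $c$, the third.
\end{proof}

For a probability measure $\nu$ on $\R^d$ with finite first moment, define
\[
a_\nu(s,u)=\frac{\int v\exp(-\|u-sv\|^2/2)\,\nu(dv)}
{\int\exp(-\|u-sv\|^2/2)\,\nu(dv)},\qquad s\ge0,\ u\in\R^d .
\]
Means of this form are familiar from stochastic localization
\citep{eldan2013}.

\begin{lemma}\label{le_limit}
Let $t_0>0$ and $x\in\R^d$.

(a) The equation $\dot\xi_t=-\frac12\nabla\log(\nu*\phi_t)(\xi_t)$,
$\xi_{t_0}=x$, has a unique solution on $[t_0,\infty)$. The function
$u(s)=s\,\xi_{1/s^2}$ extends to a solution of $du/ds=a_\nu(s,u)$ on
$[0,t_0^{-1/2}]$. In particular,
$\Psi_\nu(t_0,x)=\lim_{t\to\infty}\xi_t/\sqrt t$ exists.

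(b) If $\nu_n\to\nu$ weakly and the first absolute moments converge, then
$\Psi_{\nu_n}(t_0,x_n)\to\Psi_\nu(t_0,x)$ whenever $x_n\to x$. In particular,
the convergence is locally uniform in $x$.

(c) If $\nu=N(b,\Sigma)$ with $\Sigma\succeq0$, then
$\Psi_\nu(t_0,x)=(\Sigma+t_0I_d)^{-1/2}(x-b)$.
\end{lemma}

\begin{proof}
(a) We have
$\nabla\log(\nu*\phi_t)(\xi)=(a_\nu(t^{-1/2},t^{-1/2}\xi)-\xi)/t$. So the
substitution $s=t^{-1/2}$, $u=s\xi$ turns the equation into
$du/ds=a_\nu(s,u)$, to be solved from $s=t_0^{-1/2}$ downwards. The integrands
in $a_\nu$ and their $u$-derivatives are bounded by $1+\|v\|$. Hence $a_\nu$
and its $u$-derivative are continuous on $[0,\infty)\times\R^d$. That
derivative is $s$ times a covariance matrix, so
\[
u'a_\nu(s,u)\ge u'a_\nu(s,0)\ge-M\|u\|,\qquad
M=\max_{0\le s\le t_0^{-1/2}}\|a_\nu(s,0)\| .
\]
As $s$ decreases, $\|u(s)\|$ therefore grows at rate at most $M$, and the
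unique local solution extends to $s=0$.

(b) Under these assumptions, $\|v\|$ is uniformly integrable with respect to
$(\nu_n)$. Hence $a_{\nu_n}(s_n,u_n)\to a_\nu(s,u)$ whenever
$(s_n,u_n)\to(s,u)$. So the vector fields converge locally uniformly to a
field that is locally Lipschitz in $u$. By Gronwall's inequality, the
solutions converge on the compact interval $[0,t_0^{-1/2}]$.

(c) The solution is
$\xi_t=b+(\Sigma+tI_d)^{1/2}(\Sigma+t_0I_d)^{-1/2}(x-b)$.
\end{proof}

\end{appendices}

\end{document}
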